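# THE CRITICAL DISCOUNT FOR WEAK TRANSVERSALITY CONDITIONS IN A CLASS OF OPTIMAL CONTROL PROBLEMS WITH INFINITE TIME HORIZONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with a dominating discount, Aseev and Kryazhimskiy derived transversality conditions at infinity from Lyapunov regularity of the variational equation. We determine what survives without regularity, assuming a nonnegative growth exponent and given bounds on the expansion and contraction rates of that equation. In this class, the condition $\liminf_{t\to\infty}\|\psi(t)\|=0$ is necessary for optimality in dimension $n\ge2$ if and only if the discount exceeds an explicit critical value, which strictly increases with $n$. When trajectories and their variations are bounded and both rates equal $L$, this value is $(3-2\sqrt2)L$ for $n=2$, equals $L/4$ for $n=3$, and tends to $L/2$. For each dominating discount at or below the critical value, we construct a smooth monotone growth model in which every normal adjoint variable tends to infinity in norm. Without the rate bounds, the condition still holds for $n=1$, but no discount guarantees it for $n=2$.

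**Key words.** infinite horizon, Pontryagin maximum principle, transversality conditions, dominating discount, irregular linear systems

**AMS subject classifications.** 49K15, 34D08, 91B62

## 1. Introduction

Our subject is the optimal control problem (P):

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,\qquad x(0)=x_0;\tag{1.1}$$

$$\text{maximize }\ J(x,u)=\int_0^\infty e^{-\rho t}g(x(t),u(t))\,dt.\tag{1.2}$$

The state ranges over an open set $G\subset\mathbb R^n$, and $U\subset\mathbb R^m$ is nonempty, convex, and compact. The maps $f$, $g$, $\partial f/\partial x$, $\partial g/\partial x$ are continuous on $G\times U$. Each measurable control $u$ is supposed to generate a trajectory $x:[0,\infty)\to G$, and $(u,x)$ is then called an admissible pair. We write $Y_{(u,x)}$ for the solution of the variational equation

$$\dot Y(t)=\frac{\partial f(x(t),u(t))}{\partial x}Y(t),\qquad Y(0)=I.$$

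We use the assumptions of Aseev and Kryazhimskiy [2] and keep their numbering. The letter $C$ denotes constants that may change from line to line.

(A1) $\langle x,f(x,u)\rangle\le C(1+\|x\|^2)$ on $G\times U$.

(A2) $f$ is affine in $u$, with coefficients of class $C^1$.

(A3) $g$ is concave in $u$.

(A4) The quantities $e^{-\rho t}\max_{v\in U}|g(x(t),v)|$ and $\int_t^\infty e^{-\rho s}|g(x(s),u(s))|\,ds$ have majorants that do not depend on the admissible pair and vanish as $t\to\infty$.

(A5) Along admissible pairs, $\partial g/\partial x^i>0$ for all $i$, and $\partial f^i/\partial x^j\ge0$ for $i\ne j$.

(A6) $\|\partial g(x,u)/\partial x\|\le C(1+\|x\|^r)$ on $G\times U$, where $r\ge0$.

(A7) $\|x(t)\|+\|Y_{(u,x)}(t)\|\le Ce^{\lambda t}$ for all admissible pairs and all $t\ge0$.

Throughout, $\lambda\ge0$; negative values, which [2] allows, are not considered. The discount is *dominating* if $\rho>(r+1)\lambda$. Our necessary conditions do not use (A5). We list it because the main counterexamples satisfy it.

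Let $(u_*,x_*)$ be an admissible pair. The core relations of the maximum principle ask for a nonzero pair $(\psi,\psi^0)$, $\psi^0\ge0$, such that for a.a. $t\ge0$

$$\dot\psi(t)=-\Big[\frac{\partial f(x_*(t),u_*(t))}{\partial x}\Big]^*\psi(t)-\psi^0e^{-\rho t}\frac{\partial g(x_*(t),u_*(t))}{\partial x};\tag{1.3}$$

$$u_*(t)\in\operatorname*{Argmax}_{u\in U}\big\{\langle f(x_*(t),u),\psi(t)\rangle+\psi^0e^{-\rho t}g(x_*(t),u)\big\}.\tag{1.4}$$

We call $\psi$ a *normal adjoint variable* if both relations hold with $\psi^0=1$. Put $Y_*=Y_{(u_*,x_*)}$ and $K(s,t)=Y_*(s)Y_*(t)^{-1}$. The only result of control theory on which our proofs rely is the following part of [2, Theorem 4].

**THEOREM 1.** *Assume (A1)–(A4), (A6), (A7), and $\rho>(r+1)\lambda$. For each optimal pair $(u_*,x_*)$, the absolutely convergent integral*

$$\psi(t)=\int_t^\infty e^{-\rho s}K(s,t)^*\,\frac{\partial g(x_*(s),u_*(s))}{\partial x}\,ds\tag{1.5}$$

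*defines a normal adjoint variable.*

Suppose in addition that the variational equation along the optimal pair has bounded coefficients and is Lyapunov regular. Then [2, Corollary 6] gives $\psi(t)\to0$ and $\langle\psi(t),x_*(t)\rangle\to0$. Regularity is a delicate property of an unknown trajectory, so one would like to do without it, even if the limits are then obtained only along a sequence of times. This leads to the *weak transversality conditions*

$$\psi^0=1,\qquad\liminf_{t\to\infty}\|\psi(t)\|=0;\tag{1.6}$$

$$\psi^0=1,\qquad\liminf_{t\to\infty}|\langle\psi(t),x_*(t)\rangle|=0.\tag{1.7}$$

Dominating discounts were first used for linear systems by Aubin and Clarke [6]. Formula (1.5) has since been established under much weaker hypotheses (see [1], [3], [4], [5], [12], [13]). It remains valid in some problems where the usual limit relations fail, such as Halkin's undiscounted example (see [10], [5]). The limit relations themselves have been obtained from scaling or concavity hypotheses [11], [8] and from conditions on the admissible velocities [15]. The closest result on lower limits is due to Khlopin [12, section 4.1], who assumes Lyapunov stability of the adjoint variable.

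We replace regularity by two rate bounds along the optimal pair.

(A8) For given $\alpha>0$ and $\beta>\lambda$,

$$\|K(s,t)\|\le Ce^{\beta(s-t)},\qquad\|K(t,s)\|\le Ce^{\alpha(s-t)}\qquad\text{for all }s\ge t\ge0.$$

For instance, if $\|\partial f/\partial x\|\le L$ and $L>\lambda$, then (A8) holds with $\alpha=\beta=L$. Set

$$a=\alpha+\lambda,\qquad b=\beta-\lambda,\qquad\sigma=\rho-(r+1)\lambda.$$

For $n\ge2$, let $\sigma_n$ be the unique root in $(0,b)$ of

$$\frac{n^n}{(n-1)^{n-1}}\,a\,\sigma_n^{\,n-1}=\Big(\frac\alpha\beta\Big)^n(b-\sigma_n)^n,\tag{1.8}$$

and define the *critical discount* $\rho_n=(r+1)\lambda+\sigma_n$.

Our main result (Corollary 2) concerns the problems that satisfy (A8) and the hypotheses of Theorem 1. It states that (1.6) is necessary for optimality throughout this class if and only if $\rho>\rho_n$. For $\lambda=0$, the same is true of (1.7). If $\lambda=0$ and $\alpha=\beta=L$, then

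$$\rho_2=(3-2\sqrt2)L,\qquad\rho_3=L/4,\qquad\rho_4\approx0.296L,\qquad\rho_n\uparrow L/2.$$

The result follows from an exact bound on the lower exponent of the function (1.5), proved in Theorems 2 and 3. We know of no earlier discount threshold for a transversality condition that depends on the dimension.

The constant $n^n/(n-1)^{n-1}$ is familiar from the problem of searching $n$ rays for a hidden point (see Gal [9] and Baeza-Yates, Culberson, and Rawlins [7]). We borrow from that theory the use of a recurrent inequality and of a cyclic geometric schedule. The covering count in Lemma 2 is close in spirit to Kupavskii and Welzl [14]. The new step is a basis exchange argument (Lemma 3), which reduces an arbitrary, not necessarily diagonal, variational equation to such an inequality.

## 2. Weak transversality conditions: Counterexamples

Most of our examples describe $n$ independent production sectors. Given $h_1,\dots,h_n\in C^\infty(\mathbb R)$, put

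$$X_i(\tau)=1+\int_0^\tau e^{h_i(s)}ds.$$

Choose $\delta>0$ with $X_i(-\delta)>0$ for all $i$. On the interval $G_i=X_i((-\delta,\infty))$, define a smooth positive function $\phi_i$ by $\phi_i(X_i(\tau))=e^{h_i(\tau)}$. Then $\phi_i'(X_i(\tau))=h_i'(\tau)$. Let $G=G_1\times\dots\times G_n$.

Problem $(P_h)$:

$$\dot x^i(t)=u^i(t)\phi_i(x^i(t)),\qquad u^i(t)\in[0,1],\qquad x^i(0)=1\qquad(i=1,\dots,n);$$

$$\text{maximize }\int_0^\infty e^{-\rho t}\sum_{i=1}^n\frac{(x^i(t))^{r+1}}{r+1}\,dt.$$

**LEMMA 1.** *Let $\rho>(r+1)\lambda$, and suppose that*

$$e^{h_i(\tau)}\le CX_i(\tau),\qquad X_i(\tau)\le Ce^{\lambda\tau}\qquad(\tau\ge0,\ i=1,\dots,n).\tag{2.1}$$

*Then*

(i) *$(P_h)$ satisfies (A1)–(A7), and $u_*\equiv(1,\dots,1)$ is its only optimal control;*

(ii) *(A8) holds if $-\alpha\le h_i'\le\beta$ for all $i$;*

(iii) *every normal adjoint variable of the optimal pair satisfies, for all $i$ and $t\ge0$,*

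$$\langle\psi(t),x_*(t)\rangle\ge\|\psi(t)\|\ge e^{-h_i(t)}\int_t^\infty e^{-\rho s+h_i(s)}X_i(s)^r\,ds.\tag{2.2}$$

*Proof.* For a control $u$, put $\tau_i(t)=\int_0^tu^i(s)\,ds\in[0,t]$. Then

$$x^i(t)=X_i(\tau_i(t)),\qquad Y_{(u,x)}(t)=\operatorname{diag}\big(e^{h_i(\tau_i(t))-h_i(0)}\big).$$

Thus (2.1) gives (A1) and (A7), and (A4) follows from $\rho>(r+1)\lambda$. Assumptions (A2), (A3), (A5), and (A6) are immediate. The integrand strictly increases with each $\tau_i(t)$, which proves (i). Statement (ii) follows from $K(s,t)=\operatorname{diag}(e^{h_i(s)-h_i(t)})$.

Condition (1.4) means that $\psi^i\ge0$, and (1.3) reads

$$\frac d{dt}\big(e^{h_i(t)}\psi^i(t)\big)=-e^{-\rho t+h_i(t)}X_i(t)^r.$$

Integrating over $[t,T]$ and letting $T\to\infty$, we see that $\psi^i(t)$ is at least the last expression in (2.2). The first inequality holds because $x_*^i\ge1$. $\square$

The first example shows that, without (A8), no discount places any restriction on the growth of $\psi$.

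*Example 1.* Take $n=2$, $r=0$, and any nondecreasing function $R\ge1$ on $[0,\infty)$. Choose smooth $h_1,h_2\le0$ such that, for each integer $k\ge0$ with $k\equiv i\pmod2$,

$$h_i\le-k^2-\ln R(k+1)\ \text{ on }[k,k+1],\qquad h_i=0\ \text{ on }[k+\tfrac43,k+\tfrac53].$$

Since $1\le X_i(\tau)\le1+\tau$ for $\tau\ge0$, condition (2.1) holds with every $\lambda>0$. Hence every $\rho>0$ is dominating. By (2.2),

$$\langle\psi(t),x_*(t)\rangle\ge\|\psi(t)\|\ge\tfrac13R(t)\,e^{k^2-\rho(k+2)}\qquad\text{for }t\in[k,k+1].$$

So for this one choice of $f$ and $g$, and for all $\rho>0$, every normal adjoint variable satisfies $\|\psi(t)\|/R(t)\to\infty$. Both (1.6) and (1.7) fail.

The second example shows that (1.6) can fail under a dominating discount even with quadratic dynamics and bounded trajectories. It uses the classical irregular coefficient $\sin\ln t+\cos\ln t$ (see Perron [16]).

*Example 2.* On $G=(-3,3)^5$, consider

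$$\dot z=-z^2,\qquad\dot p=-zq,\qquad\dot q=zp,\qquad\dot y^\pm=\big(\pm(p+q)-1-u^\pm\big)y^\pm.$$

Here $u^\pm\in[0,1]$, $z(0)=p(0)=y^\pm(0)=1$, $q(0)=0$, and $g=y^++y^-$. With $\tau=1+t$, we have $z=1/\tau$, $p=\cos\ln\tau$, $q=\sin\ln\tau$, and

$$y^\pm(t)=\exp\Big(\pm\tau\sin\ln\tau-t-\int_0^tu^\pm ds\Big)\le e.$$

For nearby initial data, $z=z_0/(1+z_0t)$ and $(p,q)$ rotates through the angle $\ln(1+z_0t)$. Hence the derivatives of $z,p,q$ with respect to the initial state are bounded, and those of $y^\pm$ are $O(1+t)$ uniformly in $u$. The hypotheses of Theorem 1 therefore hold for every $\rho>0$, with $r=0$ and $0<\lambda<\rho$.

The optimal control is $u_*=0$. For a normal adjoint variable, (1.4) gives $\psi^\pm\ge0$, and (1.3) gives $\frac d{dt}(y_*^\pm\psi^\pm)=-e^{-\rho t}y_*^\pm$. Given $t$, choose the sign for which $\pm\sin\ln\tau\le0$. Then $y_*^\pm(t)\le e^{-t}$. Moreover, $y_*^\pm(s)=e$ at some $s\ge t$ with $1+s\le e^{3\pi/2}\tau$, and $y_*^\pm\ge e^{-2}$ on $[s,s+1]$. Consequently,

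$$\|\psi(t)\|\ge\exp\big(t-2-\rho e^{3\pi/2}(1+t)\big),$$

which tends to infinity if $\rho<e^{-3\pi/2}$.

## 3. Basic constructions

In both examples the coordinates of $\psi$ take turns at being large. We now measure how much can be gained in this way with $n$ directions. In this section, $a>0$ and $0<\sigma<b$. Put

$$\mu_n=\min_{\theta\ge1}\big(\sigma\theta+a\theta^{1-n}\big),\qquad\chi(\gamma)=\frac{(a-\gamma)(b-\sigma)}{b+\gamma}.$$

On $[-\sigma,a]$, the function $\chi$ strictly decreases from $a+\sigma$ to $0$. Since $0<\mu_n\le a+\sigma$, the equation $\chi(\gamma)=\mu_n$ has a unique root in $[-\sigma,a)$, namely,

$$\gamma_n=\frac{a(b-\sigma)-b\mu_n}{b-\sigma+\mu_n}.\tag{3.1}$$

We begin with a combinatorial statement. As usual, $z^+=\max\{z,0\}$.

**LEMMA 2.** *Let $0<\mu<\mu_n$ and $C_0>0$. There is a $\Lambda\ge1$, depending only on $n,a,\sigma,\mu,C_0$, with the following property. Let $0<s_0<\dots<s_N$. Let $B_0,\dots,B_N$ be lists of $n$ numbers, where $B_0=(s_0,0,\dots,0)$ and $B_{k+1}$ is obtained from $B_k$ by replacing one entry, $y_k$, by $s_{k+1}$. If the sums $\Sigma_l$ of the entries of $B_l$ satisfy*

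$$\sigma\Sigma_l\le C_0s_0+\sum_{k<l}\big(\mu s_k-(a+\sigma)y_k\big)^+\qquad(l=0,\dots,N),\tag{3.2}$$

*then $s_N\le\Lambda s_0$.*

*Proof.* By homogeneity, take $s_0=1$. Let $k_1<\dots<k_q$ be the indices $k<N$ whose summands in (3.2) are positive, and put $k_{q+1}=N$. Define

$$S_i=\sum_{j=1}^is_{k_j}\quad(i\le q+1),\qquad D_i=\sum_{j=1}^i(s_{k_j}-y_{k_j})\quad(i\le q),$$

where both sums are zero for $i\le0$.

We have $y_k\le s_k$ and, by induction, $\Sigma_l=s_l+\sum_{k<l}(s_k-y_k)$. Fix $0\le i\le q$ and take $l=k_{i+1}$. Then $\Sigma_l\ge S_{i+1}-S_i+D_i$, while the right-hand side of (3.2) equals $C_0+\mu S_i-(a+\sigma)(S_i-D_i)$. Therefore

$$\sigma S_{i+1}+a(S_i-D_i)\le C_0+\mu S_i.\tag{3.3}$$

Next, each $z\ge0$ lies in at most $n-1$ of the intervals $[y_k,s_k)$. This is clear for $z\ge s_N$. Otherwise, let $l$ be the first index with $s_l>z$. If $z\in[y_k,s_k)$, then $k\ge l$, and step $k$ removes an entry not exceeding $z$. The list $B_l$ contains $s_l$, so it has at most $n-1$ such entries, and none is inserted later. This proves the claim. It follows that

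$$D_i\le\int_0^\infty\min\big\{n-1,\ \#\{j\le i:s_{k_j}>z\}\big\}\,dz=S_i-S_{i+1-n}.$$

Now (3.3) yields

$$\sigma S_{i+1}+aS_{i+1-n}\le C_0+\mu S_i\qquad(0\le i\le q).\tag{3.4}$$

In particular, each $S_i$ is bounded in terms of $i,\sigma,\mu,C_0$. Since $s_N\le S_{q+1}$, it remains to bound $q$.

Suppose that $q$ can be arbitrarily large for fixed $n,a,\sigma,\mu,C_0$. A diagonal passage to the limit gives an infinite sequence with $S_{i+1}\ge S_i+1$ that satisfies (3.4) for all $i\ge0$. By (3.4), the number $\theta=\limsup S_{i+1}/S_i\ge1$ is finite. Also,

$$\liminf_{i\to\infty}S_{i+1-n}/S_i\ge\theta^{1-n}.$$

Dividing (3.4) by $S_i$ and taking the upper limit, we get $\sigma\theta+a\theta^{1-n}\le\mu<\mu_n$. This contradicts the definition of $\mu_n$. $\square$

Now let $\Phi(t)$, $t\ge0$, be invertible $n\times n$ matrices with $\Phi(0)=I$. Suppose that, for some $M\ge1$ and all $s,t\ge0$,

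$$\|\Phi(t)\|\le M,\qquad\|\Phi(s)\Phi(t)^{-1}\|\le M\max\{e^{b(s-t)},e^{a(t-s)}\}.\tag{3.5}$$

Put

$$W(t)=\sup_{s\ge t}e^{-\sigma s}\|\Phi(s)\Phi(t)^{-1}\|.$$

**LEMMA 3.** *Let $\gamma_n<\gamma<a$. There is a $\Lambda\ge1$, depending only on $n,a,b,\sigma,\gamma$, such that every interval $[T,\Lambda T]$ with $T\ge\max\{1,(n+1)\ln M\}$ contains a point $t$ at which $W(t)\le2nMe^{\gamma t}$.*

*Proof.* Put $c=(b+\gamma)/(b-\sigma)>1$ and $\mu=\chi(\gamma)=(a-\gamma)/c$. Then $0<\mu<\mu_n$. Take $\Lambda$ from Lemma 2 with $C_0=a+\sigma+1$. Suppose that $W(t)>2nMe^{\gamma t}$ on all of $[T,\Lambda T]$.

A *vector of date $s$* is a vector $p=e^{-\sigma s}\Phi(s)^*v$ with $\|v\|=1$, taken together with the label $s$. Introduce the norms $|p|_t=\|[\Phi(t)^*]^{-1}p\|$. Then $W(t)$ is the supremum of $|p|_t$ over the vectors of dates $s\ge t$. By (3.5), a vector of date $s$ satisfies

$$M^{-1}e^{-(a+\sigma)s}\le\|p\|\le Me^{-\sigma s};\tag{3.6}$$

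$$|p|_t\le Me^{\gamma t}\max\big\{e^{(b-\sigma)(s-ct)},\ e^{\mu ct-(a+\sigma)s}\big\}.\tag{3.7}$$

For $s\ge t$, the maximum in (3.7) equals its first term.

We construct bases $E_0,E_1,\dots$ of $\mathbb R^n$ made of dated vectors. Put $s_0=cT$. Let $E_0$ consist of one vector of date $s_0$ and $n-1$ orthonormal vectors orthogonal to it, which we give date $0$. By (3.6),

$$|\det E_0|\ge M^{-1}e^{-(a+\sigma)s_0}.\tag{3.8}$$

Suppose that $E_k$ has been constructed and that its latest date $s_k$ lies in $[s_0,\Lambda s_0]$. The time $t=s_k/c$ then belongs to $[T,\Lambda T]$. Hence there is a vector $p$ of some date $s_{k+1}\ge t$ with $|p|_t>2nMe^{\gamma t}$. By (3.7),

$$s_{k+1}>s_k+\frac{\ln2n}{b-\sigma}.\tag{3.9}$$

Again by (3.7), a member $p_j$ of $E_k$ of date $y\le s_k$ satisfies

$$|p_j|_t\le Me^{\gamma t}\exp\big[(\mu s_k-(a+\sigma)y)^+\big].$$

Expand $p=\sum_j\xi_jp_j$. For at least one $j$ we have $|\xi_j|\,|p_j|_t\ge Me^{\gamma t}$. Let $y_k$ be the date of this $p_j$, and form $E_{k+1}$ by replacing $p_j$ with $p$. Then

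$$|\det E_{k+1}|=|\xi_j|\,|\det E_k|\ge|\det E_k|\exp\big[-(\mu s_k-(a+\sigma)y_k)^+\big].\tag{3.10}$$

In particular, $E_{k+1}$ is a basis.

By (3.9), the construction reaches an index $N$ with $s_N>\Lambda s_0$. Let $B_l$ be the list of dates of $E_l$, and let $\Sigma_l$ be their sum. Hadamard's inequality and (3.6) give $|\det E_l|\le M^ne^{-\sigma\Sigma_l}$. Together with (3.8) and (3.10), this yields

$$\sigma\Sigma_l\le(n+1)\ln M+(a+\sigma)s_0+\sum_{k<l}(\mu s_k-(a+\sigma)y_k)^+\qquad(l\le N).$$

Since $(n+1)\ln M\le T\le s_0$, inequality (3.2) holds. Lemma 2 gives $s_N\le\Lambda s_0$, a contradiction. $\square$

## 4. Normal-form maximum principle with weak transversality conditions

The next theorem bounds the adjoint variable along a sequence of times. It also shows that these times recur with bounded gaps on the logarithmic scale.

**THEOREM 2.** *Let the hypotheses of Theorem 1 hold, let the optimal pair satisfy (A8), and let $\sigma<b$. For each $\gamma>\gamma_n$ there is a $\Lambda$, depending only on $n,a,b,\sigma,\gamma$, such that the normal adjoint variable (1.5) satisfies*

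$$\min_{T\le t\le\Lambda T}e^{(\lambda-\gamma)t}\|\psi(t)\|\le1\qquad\text{for all sufficiently large }T.$$

*In particular,*

$$\liminf_{t\to\infty}\frac1t\ln\|\psi(t)\|\le\gamma_n-\lambda.\tag{4.1}$$

*Proof.* By (A7) and (A8), the matrices $\Phi(t)=e^{-\lambda t}Y_*(t)$ satisfy (3.5) for some $M$. By (A6) and (A7), the gradient of $g$ along the optimal pair is $O(e^{r\lambda s})$. So (1.5) gives

$$e^{\lambda t}\|\psi(t)\|\le C\int_t^\infty e^{-\sigma s}\|\Phi(s)\Phi(t)^{-1}\|\,ds.\tag{4.2}$$

Split the integral at $s=(1+a/\sigma)t$. The first part is at most $(a/\sigma)tW(t)$. For the second part, use

$$\|\Phi(s)\Phi(t)^{-1}\|\le\|\Phi(s)\|\,\|\Phi(t)^{-1}\|\le M^2e^{at}.\tag{4.3}$$

That part is thus at most $M^2\sigma^{-1}e^{-\sigma t}\le M^2\sigma^{-1}W(t)$. Hence

$$e^{\lambda t}\|\psi(t)\|\le C(1+t)W(t).\tag{4.4}$$

It remains to apply Lemma 3 with the exponent $(\gamma_n+\min\{\gamma,a\})/2$, which is less than $\gamma$. $\square$

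We now express the sign of $\gamma_n-\lambda$ in terms of the discount. Put

$$\rho_\infty=(r+1)\lambda+\frac{\alpha b}{\alpha+\beta}.$$

**LEMMA 4.** *Let $n\ge2$ and $0<\sigma<b$. Then*

(i) *$\gamma_n<\lambda$ if and only if $\rho>\rho_n$;*

(ii) *$\rho\le\rho_n$ implies $\sigma<(n-1)a$;*

(iii) *the sequence $\rho_n$ strictly increases to $\rho_\infty$.*

*Proof.* The inequality $\gamma_n<\lambda$ is equivalent to $\mu_n>\chi(\lambda)=\alpha(b-\sigma)/\beta$. On $(0,\infty)$, the function $\sigma\theta+a\theta^{1-n}$ has the unique minimizer

$$\theta_n=\big((n-1)a/\sigma\big)^{1/n},\tag{4.5}$$

and its minimum $\bar\mu_n$ satisfies $\bar\mu_n^{\,n}=n^n(n-1)^{1-n}a\sigma^{n-1}$. By (1.8), $\bar\mu_n-\chi(\lambda)$ has the sign of $\sigma-\sigma_n$.

If $\sigma<(n-1)a$, then $\theta_n>1$ and $\mu_n=\bar\mu_n$. If $\sigma\ge(n-1)a$, then $\mu_n\ge\bar\mu_n\ge na>\chi(\lambda)$. These two observations prove (i) and (ii).

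At $\sigma=\sigma_n$ we have $\theta_n>1$ by (ii), so $\bar\mu_{n+1}<\bar\mu_n=\chi(\lambda)$. Hence $\sigma_n<\sigma_{n+1}$. Taking $n$th roots in (1.8), we find that the limit $\sigma_\infty$ satisfies $\sigma_\infty=\alpha(b-\sigma_\infty)/\beta$. This proves (iii). $\square$

**COROLLARY 1.** *Let the hypotheses of Theorem 1 hold, and let $\psi$ be given by (1.5).*

(i) *If $n=1$, then (1.6) and (1.7) hold, whether or not (A8) does.*

(ii) *If $n\ge2$, (A8) holds, and $\rho>\rho_n$, then (1.6) holds. If also $\lambda=0$, then (1.7) holds.*

(iii) *If (A8) holds and $\rho>\rho_\infty$, then $\psi(t)\to0$.*

*Proof.* (i) Estimate (4.2) does not use (A8). Here $0<\Phi\le M$. Put $F(t)=\int_t^\infty e^{-\sigma s}\Phi(s)\,ds$. Then (4.2) reads

$$e^{(\lambda+\sigma)t}|\psi(t)|\le CF(t)/|\dot F(t)|.$$

Since $\ln F(t)\le C-\sigma t$, there are arbitrarily large $t$ with $|\dot F(t)|/F(t)\ge\sigma/2$. At these times $e^{\lambda t}|\psi(t)|\le Ce^{-\sigma t}$, and both conditions follow.

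(ii) If $\sigma<b$, apply Theorem 2 and Lemma 4. If $\sigma\ge b$, then $W(t)\le Me^{-\sigma t}$. The proof of (4.4) remains valid in this case and gives $\psi(t)\to0$. For $\lambda=0$ the trajectory is bounded, so (1.6) implies (1.7).

(iii) We may assume $\sigma<b$. By (3.5) and (4.3),

$$W(t)\le M^2\sup_{s\ge t}e^{-\sigma s}\min\{e^{b(s-t)},e^{at}\}=M^2e^{\gamma_\infty t},\qquad\gamma_\infty=a-\frac{\sigma(a+b)}b.$$

The difference $\gamma_\infty-\lambda$ has the sign of $\rho_\infty-\rho$. Now use (4.4). $\square$

## 5. Case of critical and subcritical discount

We show that the exponent in (4.1) is attained. In the main construction, the sectors of $(P_h)$ reach peaks of productivity in cyclic order at prescribed times $s_k$.

**LEMMA 5.** *Let $\sigma>0$, and let $0<s_1<s_2<\cdots$ tend to infinity. There is a problem $(P_h)$ satisfying (A1)–(A8) in which every normal adjoint variable of the optimal pair obeys (2.2) and*

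$$\ln\big(e^{\lambda t}\|\psi(t)\|\big)\ge\min\{a(t-s_{k-n}),\,b(s_k-t)\}-\sigma s_k-(r+1)k-C\tag{5.1}$$

*for all $k>n$ and $0\le t\le s_k$, with $C$ independent of $k$ and $t$.*

*Proof.* For $t\in\mathbb R$ and $i=1,\dots,n$, put

$$v_i(t)=\max_{k\ge1,\ k\equiv i\ (\mathrm{mod}\ n)}\big[-k-\max\{b(s_k-t),\,a(t-s_k)\}\big].$$

All difference quotients of $v_i$ lie in $[-a,b]$, and

$$\int_{\mathbb R}e^{v_i(t)}dt\le\Big(\frac1a+\frac1b\Big)\sum_{k\ge1}e^{-k}<\infty.$$

Mollification gives $w_i\in C^\infty(\mathbb R)$ with $|w_i-v_i|\le1$ and $-a\le w_i'\le b$. Set $h_i(t)=\lambda t+w_i(t)$. Then $-\alpha\le h_i'\le\beta$, and for $\tau\ge0$

$$e^{h_i(\tau)}\le e^{h_i(0)}+\beta(X_i(\tau)-1),\qquad X_i(\tau)\le1+e^{\lambda\tau}\int_0^\infty e^{w_i(s)}ds.$$

Hence (2.1) holds, and Lemma 1 applies.

Fix $k>n$, and take $i\equiv k\pmod n$. Since $v_i(s_k)\ge-k$, we have $h_i\ge\lambda s_k-k-C$ on $[s_k,s_k+2]$. Therefore $X_i\ge e^{\lambda s_k-k-C}$ on $[s_k+1,s_k+2]$. Keeping only this last interval in (2.2), we obtain for $t\le s_k$

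$$\ln\big(e^{\lambda t}\|\psi(t)\|\big)\ge-v_i(t)-\sigma s_k-(r+1)k-C.$$

Each index congruent to $i$ is either at most $k-n$ or at least $k$. Hence $-v_i(t)\ge\min\{a(t-s_{k-n}),b(s_k-t)\}$, which proves (5.1). $\square$

A geometric sequence $s_k$ would already give the exponent $\gamma_n-\lambda$. Subtracting a slower geometric sequence gives slightly more, which settles the critical case $\rho=\rho_n$ as well.

**THEOREM 3.** *Let $n\ge2$ and $0<\sigma<\min\{b,(n-1)a\}$. There is a problem $(P_h)$ satisfying (A1)–(A8) in which every normal adjoint variable of the unique optimal pair obeys $\langle\psi(t),x_*(t)\rangle\ge\|\psi(t)\|$ and*

$$\lim_{t\to\infty}e^{(\lambda-\gamma_n)t}\|\psi(t)\|=\infty.\tag{5.2}$$

*Proof.* Let $\theta=\theta_n>1$ be given by (4.5), so that $\mu_n=\sigma\theta+a\theta^{1-n}$. Fix $\eta\in(1,\theta)$. Since $\theta$ is the unique minimizer, there is an $\varepsilon>0$ for which

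$$d=\sigma\eta+a\eta^{1-n}-(1+\varepsilon)\mu_n>0.$$

Put $c=(b+\gamma_n)/(b-\sigma)\ge1$, and note that $a-\gamma_n=c\mu_n$. Define

$$s_k=\theta^k-\eta^k,\qquad t_k=\frac{s_k-\varepsilon\eta^k}{c}\qquad(k\ge1).$$

The $s_k$ are positive and increase to infinity. Take the problem that Lemma 5 assigns to them. For large $k$, the $t_k$ are positive, increase to infinity, and satisfy $t_k\le s_k$.

Let $k$ be large and $t\in[t_{k-1},t_k]$. Then

$$b(s_k-t)-\sigma s_k-\gamma_nt=(b-\sigma)(s_k-ct)\ge(b-\sigma)\varepsilon\eta^k.$$

Also,

$$\begin{aligned}a(t-s_{k-n})-\sigma s_k-\gamma_nt&\ge\mu_nct_{k-1}-as_{k-n}-\sigma s_k\\&=\theta^{k-1}\big(\mu_n-a\theta^{1-n}-\sigma\theta\big)+d\eta^{k-1}=d\eta^{k-1}.\end{aligned}$$

Thus (5.1) gives

$$\ln\big(e^{(\lambda-\gamma_n)t}\|\psi(t)\|\big)\ge\min\{d,(b-\sigma)\varepsilon\}\,\eta^{k-1}-(r+1)k-C.$$

The right-hand side tends to infinity with $k$, and the intervals $[t_{k-1},t_k]$ cover a half-line. This proves (5.2). $\square$

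In the remaining case $(n-1)a\le\sigma<b$, we have $\mu_n=a+\sigma$ and $\gamma_n=-\sigma$. Take $f=\lambda x$ on $G=(0,\infty)^n$, with $g$ and $x_0$ as in $(P_h)$. Formula (1.5) then gives $\psi^i(t)=\sigma^{-1}e^{-(\lambda+\sigma)t}$. So the exponent in (4.1) is exact for every $n$ and every $\sigma\in(0,b)$.

We can now state the main result.

**COROLLARY 2.** *Fix $n\ge2$, $\lambda\ge0$, $r\ge0$, $\alpha>0$, $\beta>\lambda$, and $\rho>(r+1)\lambda$. The following statements are equivalent:*

(i) *$\rho>\rho_n$;*

(ii) *in every problem (P) that satisfies (A1)–(A4), (A6), and (A7) with these parameters, each optimal pair satisfying (A8) has a normal adjoint variable for which (1.6) holds.*

*The equivalence persists if (A5) is added to the assumptions in (ii). If $\lambda=0$, it also persists with (1.7) in place of (1.6).*

*Proof.* Corollary 1 shows that (i) implies each version of (ii). Let $\rho\le\rho_n$. Then $\sigma<b$, and Lemma 4 gives $\sigma<(n-1)a$ and $\gamma_n\ge\lambda$. The problem of Theorem 3 satisfies (A1)–(A8), and all normal adjoint variables of its optimal pair obey

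$$\langle\psi(t),x_*(t)\rangle\ge\|\psi(t)\|\to\infty.$$

Hence each version of (ii) fails. $\square$

For $\rho_n<\rho<\rho_\infty$, the lower limit in (1.6) cannot be replaced by a limit. To see this, take $s_k=k!$ in Lemma 5 and $t=bs_k/(a+b)$. The right-hand side of (5.1) is then $\gamma_\infty t-o(t)$, and $\gamma_\infty>\lambda$. So every normal adjoint variable is unbounded, although the one given by (1.5) tends to zero along a sequence.

For $\lambda>0$, we have not found the exact threshold for (1.7). Theorem 2 and (A7) give this condition whenever $\gamma_n<0$, and Theorem 3 shows that it can fail whenever $\gamma_n\ge\lambda$. The range $0\le\gamma_n<\lambda$ is left open.
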